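# On the Axial Origin of High-Order Degeneracies in Band-Limited Density Representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many descriptors of atomic environments are rotationally averaged correlations of a neighbour density, expanded in spherical harmonics up to a band limit $L$. Inequivalent densities can share all such correlations up to an order proportional to $L$. We prove that beyond order $C\log L\log\log L$ there is only one way for this to happen. If two real densities of band limit $L$ have identical correlations through that order, then, up to an isometry, they differ by phases that depend only on the magnetic quantum number about a single axis. There is no genericity assumption, and the constant $C$, which we do not make explicit, is independent of the numbers of atoms, species and radial channels. For orders $\nu$ between such a threshold and $(L-1)/2$, the degenerate densities have a fraction $\Theta(1/\nu)$ of the dimension of coefficient space. For $N$ weighted atoms, with $L=2N$ and a sufficiently rich radial basis, order $O(q+\log N\log\log N)$ identifies the environment unless, about some axis, all off-axis atoms lie on rings of more than $q$ atoms.

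---

Machine-learned models of molecules and materials commonly describe an atom through the density $\rho$ of its neighbours [1–5]. This density is expanded in real radial functions and spherical harmonics,

$$c_{nlm}=\int \rho(\mathbf r)\,R_n(r)\,\overline{Y_l^m(\hat{\mathbf r})}\,d\mathbf r,\qquad 1\le n\le n_{\max},\quad |m|\le l\le L, \tag{1}$$

where $n$ may also label the chemical species. Since $\rho$ is real, $c_{nl,-m}=(-1)^m\overline{c_{nlm}}$. We call any array with this symmetry a *density of band limit $L$*.

Let $G$ be $O(3)$, or $SO(3)$ if chirality is to be retained. Averaging products of $\nu$ coefficients over $G$ gives the $(\nu+1)$-body correlation $|\mathcal X^{(\nu)}\rangle$, which is the power spectrum for $\nu=2$ and the bispectrum for $\nu=3$. Two densities *agree through order $\nu$* if their correlations of orders $1,\dots,\nu$ coincide. Equivalently, every $G$-invariant polynomial of degree at most $\nu$ takes the same value on both. A density is *degenerate at order $\nu$* if it agrees through order $\nu$ with a density outside its $G$-orbit.

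Pozdnyakov *et al.* [6] discovered environments that are degenerate for the power spectrum and the bispectrum. They asked whether some fixed order removes all degeneracies, and called for tight bounds on the codimension and multiplicity of the degenerate sets. Domina and Ceriotti [7] have since found degeneracies through order seven in a complete basis. They also showed that, for any finite order and band limit, two suitable coaxial polygons can be turned against each other without changing any feature. Counter-rotating polygons likewise underlie the degree lower bounds of Hordan *et al.* [8].

Positive results at low order either modify the descriptor, for instance by tagging neighbours [9], or assume that the density is nonsingular or generic [10–12]. They do not say what the exceptional densities look like. In this Letter we describe all of them, at every order above a nearly logarithmic threshold.

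The mechanism is easy to state. Fix an axis through the central atom and use it to define the magnetic quantum number $m$. Call $m$ *occupied* if $c_{nlm}\neq0$ for some $n,l$, and let $S=-S$ be the set of occupied values. For $k\ge2$, an *axial twist of order $k$* is a transformation

$$c_{nlm}\longmapsto z_m\,c_{nlm},\qquad |z_m|=1\quad(m\in S), \tag{2}$$

whose phases satisfy

$$z_{m_1}\cdots z_{m_q}=1\quad\text{whenever } m_1,\dots,m_q\in S,\quad m_1+\dots+m_q=0,\quad q\le k. \tag{3}$$

Condition (3) gives $z_{-m}=\overline{z_m}$, so a twist preserves reality. A polynomial invariant under rotations about the axis is a combination of monomials of total magnetic quantum number zero. Hence a twist of order $k$ preserves all correlations through order $k$.

The phases $z_m=e^{im\varphi}$ give an ordinary rotation. If $S$ has few short additive relations, there can be other solutions of (3), and the polygons of Ref. [7] are an example. Our main result is the converse. Throughout, $L\ge3$ and

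$$\lambda(L)=\log L\,\log\log L .$$

**Theorem 1.** *There is an absolute constant $C$ with the following property. Every density $c$ of band limit $L$ has an axis such that, for every integer $k\ge2$, any density that agrees with $c$ through order $C\,(k+\lambda(L))$ is $G$-equivalent to an axial twist of $c$ of order $k$ about that axis.*

The theorem applies to sharp or smeared atoms, to arbitrary real weights, and to densities with any point group. Once $\nu$ exceeds a constant multiple of $\lambda(L)$, the class of densities that agree with $c$ through order $\nu$ is enclosed, modulo $G$, between the orbits of two compact abelian groups. These are the twists of order $\nu$ and the twists of order $\lfloor\nu/(2C)\rfloor$. Up to a constant factor in the order, completeness is therefore decided by the additive relations in one set of integers.

This gives tight bounds, in the space of expansion coefficients, of the kind requested in Ref. [6]. That space has dimension $n_{\max}(L+1)^2$. All the sets below are semialgebraic, so their dimensions are well defined.

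**Theorem 2.** *There are absolute constants $C_1,C_2$ such that the following hold for $C_1\lambda(L)\le\nu\le(L-1)/2$.*

*(a) A density that is degenerate at order $\nu$ occupies at most $C_2L/\nu$ values of $m$ about some axis.*

*(b) The set of densities that are degenerate at order $\nu$ has dimension between $n_{\max}L^2/(2\nu)$ and $C_2\,n_{\max}L^2/\nu$.*

*(c) If also $\nu\ge\log^2L$, the largest dimension, modulo $G$, of a class of densities that agree through order $\nu$ is between $\lfloor\log L/\log\nu\rfloor$ and $C_2\log L/\log\nu$.*

For point atoms the condition on $S$ becomes geometric. Consider environments $\rho=\sum_jw_j\delta_{\mathbf r_j}$ with at most $N$ atoms, distinct positions satisfying $0<r_j<r_{\rm cut}$, and nonzero real weights. A *ring* about an axis is the set of all atoms on one circle that is centred on the axis and perpendicular to it. Rings are understood to be nonempty and of positive radius.

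**Corollary 3.** *Let $N\ge2$ and $L=2N$. Suppose that the vectors $(R_n(r))_n$ at any $2N$ distinct radii in $(0,r_{\rm cut})$ are linearly independent. If an environment has a ring of at most $q$ atoms about every axis through the centre, then its correlations through order $C_3(q+\lambda(2N))$ determine it, up to $G$, among all environments with at most $N$ atoms. Here $C_3$ is an absolute constant.*

The term proportional to $q$ is needed. Regular coaxial polygons with $q$ and $q+1$ vertices can be turned against each other undetected whenever $\nu L<q(q+1)$ [7]. With $N=2q+1$ and $L=2N$, this persists up to $\nu\approx q/4$.

The proofs are given in the Supplementary material. They use *covariants*, which are polynomial functions of the density that rotate as spherical harmonics do. There are three steps.

1. We show that a nonzero multipole of angular momentum $l$ has nonzero quadratic covariants at every scale between $3\sqrt l$ and $l$. Iterating produces covariants of small degree at all angular scales.
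2. We use these covariants, from the coarsest scale to the finest, to synthesize the zonal harmonics $Y_l^0$ about some axis. The axis may change along the way. Each stage is *linear* in the harmonics already obtained, so the degrees of the stages add.
3. We show that the same polynomials produce the same zonal harmonics from any competing density, once it is suitably rotated. The correlations then determine every low-degree polynomial that is invariant about the axis, which forces (2) and (3).

In signal processing, Yellott and Iverson [13] showed that no fixed correlation order determines all periodic signals, because phases can be hidden in a sparse spectrum. Ref. [6] pointed out the parallel with atomic environments. Theorem 1 makes it exact at high order: the three-dimensional rotation group has no ambiguities beyond those of periodic signals on a circle. In invariant theory, general degree bounds [14] guarantee completeness at an order polynomial in the size of the basis. Theorem 1 shows that invariants of nearly logarithmic degree already reduce the separation of real orbits to a problem about a maximal torus.

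The results have two limitations. They concern exact equality of features and give no bound on the conditioning of the inverse map. They are also asymptotic: our constant is large, so they do not classify degeneracies at the low orders used in most current models. We do not know whether $\lambda(L)$ can be replaced by a constant.

---

# Supplementary material

Besides the representation theory of $SO(3)$, we use one classical result [15]: the polynomial invariants of a compact group acting on a finite-dimensional real vector space form a finitely generated algebra, and they separate orbits. We take $G=SO(3)$ until Section 4.3. All implied constants are absolute.

## 1 Covariants

### 1.1 Binary forms

Let $V_l$ be the space of complex homogeneous polynomials of degree $2l$ in two variables $x,y$. The action of $SU(2)$ by substitution makes $V_l$ the irreducible representation of $SO(3)$ of angular momentum, or *spin*, $l$. Multiplication in $\mathcal P=\bigoplus_{l\ge0}V_l$ is equivariant and has no zero divisors. We fix an invariant Hermitian product on $\mathcal P$, antilinear in its first argument.

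Changing the axis amounts to changing $(x,y)$ by an element of $SU(2)$. In particular, every nonzero linear form is a multiple of $x$ for a suitable axis. The monomial

$$e_{l,m}=x^{l+m}y^{l-m}$$

corresponds to a multiple of $Y_l^m$, and we say that it has *weight* $m$.

A vector $a=\sum_ma_me_{l,m}$ is *real* if it corresponds to a real function on the sphere. Its support $\{m:a_m\ne0\}$ is then symmetric under $m\mapsto-m$, for every choice of axis. A density is a list of real vectors, one for each channel $(n,l)$. We write $\mathcal V$ for the real vector space of densities.

A vector in any representation has *spin at most $s$* if it lies in a sum of copies of $V_0,\dots,V_s$. Such bounds add under equivariant multilinear maps and are preserved by complex conjugation.

We apply this notion to polynomial maps $F:\mathcal V\to\mathcal P$, on which rotations act by $(gF)(b)=gF(g^{-1}b)$. The maps of spin zero are the *covariants*. Scalar polynomials are the maps with values in $V_0=\mathbb C$.

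An equivariant linear map from $V_j^*$ to the scalar polynomials is the same thing as a covariant with values in $V_j$. Consequently, a scalar polynomial $f$ of degree at most $D$ and spin at most $J$ is a sum of terms

$$b\longmapsto\langle e,A(b)\rangle,\qquad e\in V_j,\quad j\le J, \tag{S1}$$

where $A:\mathcal V\to V_j$ is a covariant of degree at most $D$. If $f$ is invariant under rotations about the axis, we may take $e=e_{j,0}$ in each term.

### 1.2 Aligning the low multipoles

The first lemma is a version of Weyl's polarization principle [15].

**Lemma 1.** *For every $J$ there is a number $\beta(J)$, independent of $\mathcal V$ and $D$, with the following property. If $c$ and $c'$ agree through order $\beta(J)D$, then $c'$ can be rotated so that $f(c)=f(c')$ for every scalar polynomial $f$ of degree at most $D$ and spin at most $J$.*

*Proof.* Let $Y$ be the space of real vectors in $V_0\oplus\dots\oplus V_J$, and put $h=\dim Y$. Let $\beta(J)\ge2$ bound the degrees of a generating set of invariants of $Y^h$.

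Consider all covariants $A:\mathcal V\to Y$ of degree at most $D$. Choose $A_1,\dots,A_h$ among them whose values at $c$ span all the values $A(c)$. The tuples $(A_i(c))_i$ and $(A_i(c'))_i$ have the same generating invariants. We can therefore rotate $c'$ so that $A_i(c')=A_i(c)$ for all $i$.

For any such covariant $A$, write $A(c)=\sum_it_iA_i(c)$. The invariant $\|A-\sum_it_iA_i\|^2$ has degree at most $2D$ and vanishes at $c$. It therefore vanishes at $c'$, which gives $A(c')=A(c)$. Splitting complex covariants into real and imaginary parts and using (S1) completes the proof. ∎

### 1.3 Vectors generated by a density

Fix a density $c$ and put $s_0=4096$. Define

$$W_d=\{F(c)\;:\;F:\mathcal V\to\mathcal P\text{ is polynomial, of degree at most }d\text{ and spin at most }s_0\}.$$

These subspaces of $\mathcal P$ increase with $d$. Constant maps show that $W_0$ contains $V_0,\dots,V_{s_0}$. The next lemma lets us enlarge $W_d$ while keeping the spin bound $s_0$ fixed.

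**Lemma 2.** *Let $a=A(c)\in V_j$, where $A$ is a covariant of degree at most $\delta$. Let $E$ be a finite-dimensional representation, $\Phi:E\times V_j^{\,q}\to\mathcal P$ an equivariant multilinear map, and $u\in E$ a vector of weight $m$ and spin at most $s$. If $e_{i,m}\in W_d$ for all $i$ with $|m|\le i\le s$, then*

$$\Phi(u,a,\dots,a)\in W_{d+q\delta}.$$

*If $W_d$ contains all of $V_0,\dots,V_s$, the condition on the weight of $u$ can be dropped.*

*Proof.* The vector $u$ is a sum of vectors $\iota(e_{i,m})$, with $|m|\le i\le s$ and $\iota:V_i\to E$ equivariant. It suffices to treat one of them.

Write $e_{i,m}=F(c)$ as in the definition of $W_d$. After projecting, we may assume that $F$ takes values in $V_i$. The map

$$b\longmapsto\Phi\big(\iota(F(b)),A(b),\dots,A(b)\big)$$

has degree at most $d+q\delta$ and has the required value at $c$. It depends linearly and equivariantly on $F$, so its spin is at most $s_0$. For the last assertion, split $u$ into weight components. ∎

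## 2 Covariants at every angular scale

### 2.1 One multipole

The dimension count in the following proof is the one behind the quantum Hamming bound [16]. Combining it with the absence of zero divisors gives a nonzero covariant in a prescribed range of spins.

**Lemma 3.** *Let $a\in V_l$ be real and nonzero, with $l\ge1$, and let $\sigma$ be an integer with $3\sqrt l\le\sigma\le l$. Then some quadratic covariant takes at $a$ a nonzero real value in a space $V_j$ with $\sigma<j\le2\sigma$.*

*Proof.* We have $\operatorname{End}(V_l)=\mathcal T_0\oplus\dots\oplus\mathcal T_{2l}$, where $\mathcal T_j\cong V_j$. The highest weight vector of $\mathcal T_j$ is $J_+^j$, where $J_+$ is the raising operator. We normalize the isomorphisms so that Hermitian operators correspond to real vectors.

We first claim that if two nonzero operators have highest spins $i$ and $i'$, with $i+i'\le2l$, then their product is nonzero. Its component in $\mathcal T_{i+i'}$ is obtained from the two top components by an equivariant map $V_i\otimes V_{i'}\to V_{i+i'}$. Any such map is a multiple of polynomial multiplication. The multiple is nonzero because $J_+^iJ_+^{i'}\ne0$. Since $\mathcal P$ has no zero divisors, the claim follows.

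Now let $Q=aa^\dagger$. Its components in the spaces $\mathcal T_j$ are real quadratic covariants of $a$. Suppose that those with $\sigma<j\le2\sigma$ all vanish. Then $Q=Q'+Q''$, where $Q'$ has spin at most $\sigma$ and $Q''$ has only spins above $2\sigma$. Moreover $Q'\ne0$, because $\operatorname{tr}Q>0$.

Put $p=\lfloor\sqrt{2l+1}\rfloor$. The hypothesis forces $l\ge9$, so $2p\le3\sqrt l\le\sigma$ and $\sigma+p\le2l$. The space $\mathcal T_0\oplus\dots\oplus\mathcal T_p$ has dimension $(p+1)^2>\dim V_l$. It therefore contains some $T\neq0$ with $Ta=0$, and so

$$TQ'=-TQ''.$$

The left side has spin at most $\sigma+p$. By the triangle rule, the right side has only spins above $2\sigma-p\ge\sigma+p$. Thus $TQ'=0$, contradicting the claim. ∎

### 2.2 A ladder of multipoles

**Lemma 4.** *Suppose that $c$ has a nonzero channel of spin $\ell$, where $1\le\ell\le L$. Then there are nonzero real vectors $a_i\in V_{j_i}$, for $i=1,\dots,t$, that are values at $c$ of covariants of degrees at most $\delta_i$. They satisfy $j_i\ge1$ and*

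$$j_1\le128,\qquad j_{i+1}\le4j_i,\qquad j_t=\ell,\qquad\delta_t=1,\qquad\sum_i\delta_i=O(\lambda(L)).$$

*Proof.* The last vector $a_t$ is the given channel. If $\ell\le128$, take $t=1$. Otherwise, define $t$ by $2^{t+5}<\ell\le2^{t+6}$. We construct the remaining vectors in decreasing order of $i$, with

$$2^{i+5}<j_i\le2^{i+6}.$$

For $1\le i<t$, put $i'=\min(2i,t)$ and $\sigma=2^{i+5}$. Then $\sigma\le j_{i'}$ and $9j_{i'}\le9\cdot2^{2i+6}<\sigma^2$. Applying Lemma 3 to $a_{i'}$ gives $a_i$, with $\delta_i=2\delta_{i'}$.

It follows that $\delta_i=2^{\lceil\log_2(t/i)\rceil}\le2t/i$. Hence $\sum_i\delta_i\le2t(1+\log t)=O(\lambda(L))$. ∎

## 3 Resolving an axis

### 3.1 Sums of weights

Part (a) of the next lemma is the classical estimate of the diameter of a graph in terms of its minimum degree [17]. Part (b) will be used in Sections 5 and 6.

**Lemma 5.** *Let $S=-S$ be a finite set of integers with $p\ge1$ positive elements, maximum $M$ and greatest common divisor $g$.*

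*(a) We have $g\le M/p$. Every multiple of $g$ is congruent modulo $M$ to a sum of at most $3M/p-1$ elements of $S$.*

*(b) If $k\ge12M/p$, every solution of (3) has the form $z_m=e^{im\varphi}$.*

*Proof.* (a) The first assertion holds because $S$ contains $p$ multiples of $g$ in $[1,M]$.

The Cayley graph of $g\mathbb Z/M\mathbb Z$ with generators $S$ is connected. Each closed neighbourhood has at least $p$ vertices, since the positive elements of $S$ are distinct modulo $M$. Let $\Delta$ be the diameter. Along a shortest path of length $\Delta$, the vertices at positions $0,3,6,\dots$ have disjoint closed neighbourhoods. Therefore $(\lfloor\Delta/3\rfloor+1)p\le M$, which gives $\Delta\le3M/p-1$.

(b) For each residue in $g\mathbb Z/M\mathbb Z$, choose a representing sum of at most $\Delta$ elements of $S$. Use the empty sum for zero. Every $t\in g\mathbb Z$ is its chosen sum $m_1+\dots+m_q$ plus an integer multiple $hM$. Define

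$$\chi(t)=z_{m_1}\cdots z_{m_q}\,z_M^{\,h}.$$

Let $m\in S$. The chosen sum for $t$, plus $m$, minus the chosen sum for $t+m$, has at most $2\Delta+1$ terms. Its value is $h'M$ for an integer $h'$ with $|h'|\le2\Delta+1$. This gives a zero sum of at most $4\Delta+2\le k$ elements of $S$. By (3), $\chi(t+m)=\chi(t)z_m$.

Since $\chi(0)=1$ and $S$ generates $g\mathbb Z$, the function $\chi$ is a character of $g\mathbb Z$ with $\chi(m)=z_m$. Every such character has the stated form. ∎

### 3.2 Three moves

We say that $W_d$ has:

- *axial reach $s$* about an axis if it contains $e_{i,m}$ for all $i\le s$ and $|m|\le\min(i,1)$;
- *full reach $s$* if it contains $V_0,\dots,V_s$.

Full reach implies the same axial reach about every axis. We call $a\in V_j$ *sparse* about an axis if its support has at most $j/2+1$ elements.

Let $\mathcal D_n$ be the span of the differential operators $x^{\alpha_1}y^{\alpha_2}\partial_x^{\alpha_3}\partial_y^{\alpha_4}$ for which $\alpha_1+\dots+\alpha_4$ is even and at most $2n$. Rotations act on $\mathcal D_n$ by conjugation. Its elements have spin at most $n$, since each of $x,y,\partial_x,\partial_y$ carries spin $1/2$. We also have $\mathcal D_n\mathcal D_{n'}\subseteq\mathcal D_{n+n'}$. The operator

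$$H=\tfrac12(x\partial_x-y\partial_y)\in\mathcal D_1$$

has weight zero and satisfies $He_{j,m}=m\,e_{j,m}$.

**Lemma 6.** *Let $a\in V_j$, with $j\ge1$, be real and nonzero, and let it be the value at $c$ of a covariant of degree at most $\delta$.*

*(i) If $a$ is sparse about an axis and $W_d$ has axial reach $s\ge2j$ about it, then $W_{d+2\delta}$ has axial reach $s+j$ about it.*

*(ii) If $a$ is not sparse about an axis and $W_d$ has axial reach $32j$ about it, then $W_{d+30\delta}$ has full reach $2j$.*

*(iii) If $a$ is not sparse about any axis and $W_d$ has full reach $s\ge2j$, then $W_{d+\delta}$ has full reach $s+\lceil j/4\rceil$.*

*Proof.* (i) Choose $\mu$ in the support of $a$. By reality, $-\mu$ is in the support too. Lagrange interpolation gives polynomials $P_\pm$ of degree at most $j/2$ with $P_\pm(H)a=e_{j,\pm\mu}$. Then

$$e_{i,m}\cdot\big(P_+(H)a\big)\cdot\big(P_-(H)a\big)=e_{i+2j,m}.$$

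The tensor $u=e_{i,m}\otimes P_+(H)\otimes P_-(H)$ has weight $m$ and spin at most $i+j$. Lemma 2 therefore puts $e_{i+2j,m}$ in $W_{d+2\delta}$ whenever $|m|\le1\le i\le s-j$. Since $s\ge2j$, this covers all spins from $s+1$ to $s+j$.

(ii) Apply Lemma 5(a) to the support $S$ of $a$. Since $|S|>j/2+1$, we have

$$j/4<p\le M\le j.$$

Thus $g\le3$, and every multiple of $g$ is congruent modulo $M$ to a sum of at most $10$ elements of $S$.

Let $|m|\le i\le2j$, and choose a multiple $m'$ of $g$ with $|m-m'|\le1$. Then $|m'|\le2j+1\le8M$. Start from a sum of at most $10$ elements that is congruent to $m'$, and add at most $18$ copies of $M$ or $-M$. This gives

$$m'=m_1+\dots+m_q,\qquad m_r\in S,\quad q\le30.$$

Define $u\in\operatorname{Hom}(V_j^{\otimes q},V_i)$ by

$$u(b^{(1)}\otimes\dots\otimes b^{(q)})=e_{i,m}\prod_{r=1}^q\frac{b^{(r)}_{m_r}}{a_{m_r}}.$$

It has weight $m-m'\in\{-1,0,1\}$ and spin at most $qj+i\le32j$, and it sends $a^{\otimes q}$ to $e_{i,m}$. Lemma 2, applied to the evaluation map, gives $e_{i,m}\in W_{d+30\delta}$.

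(iii) Let $r$ be the largest multiplicity of a linear factor of $a$, and choose an axis for which $x^r$ divides $a$. Every weight of $a$ is then at least $r-j$. By reality, every weight is also at most $j-r$. If $r\ge3j/4$, this makes $a$ sparse. Hence $r<3j/4$.

The partial derivatives of $a$ of order $r$ have no common projective zero. Otherwise Euler's identity would make all lower derivatives vanish there too, giving a linear factor of multiplicity greater than $r$. We can therefore choose two coprime linear combinations $f_1,f_2$ of these derivatives. Both have degree $n=2j-r$.

We now use Sylvester's resultant argument. For $n'\ge n$, consider the map $(P_1,P_2)\mapsto P_1f_1+P_2f_2$ on pairs of forms of degree $n'$. Its kernel consists of the multiples of $(f_2,-f_1)$ and has dimension $n'-n+1$. Its image therefore has dimension $n'+n+1$, and contains every form of degree $n'+n$.

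Take $n'=2i-r$ with $j\le i\le s$. We find that every element of $V_{i+j-r}$ equals $Da$ for some $D\in\mathcal D_i$. By Lemma 2, $W_{d+\delta}$ contains all spins from $2j-r$ to $s+j-r$. Since $s\ge2j$ and $j-r>j/4$, the assertion follows. ∎

### 3.3 Climbing the ladder

**Proposition 7.** *Suppose that $c$ has a nonzero channel of spin $\ell$, where $1\le\ell\le L$. There are an axis and an integer $d_0=O(\lambda(L))$, both depending only on $c$, such that $W_{d_0+4k}$ has axial reach $k\ell$ about that axis for every integer $k\ge1$.*

*Proof.* Let $a\in V_j$ and $\delta$ be as in Lemma 6, and suppose that $W_d$ has axial reach $32j$ about some axis. We claim that there is an axis, independent of $k$, about which

$$W_{d+(30+4k)\delta}\ \text{ has axial reach }kj\quad\text{for all }k\ge1. \tag{S2}$$

If $a$ is sparse about the current axis, apply move (i) $k$ times. If it is not, move (ii) gives full reach $2j$, and there are two possibilities.

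- If $a$ is sparse about another axis, switch to that axis and apply move (i) $k$ times.
- If $a$ is not sparse about any axis, apply move (iii) $4k$ times and keep the current axis.

This proves (S2).

Now take the vectors $a_1,\dots,a_t$ of Lemma 4. Initially, $W_0$ has full reach $s_0=32\cdot128\ge32j_1$. For $i=1,\dots,t-1$, apply (S2) to $a_i$ with $k=128$. This raises the axial reach to $128j_i\ge32j_{i+1}$ and adds $542\,\delta_i$ to the degree. Finally, apply (S2) to $a_t$, for which $j_t=\ell$ and $\delta_t=1$. The proposition follows with $d_0=30+542\sum_{i<t}\delta_i$. ∎

## 4 Proof of Theorem 1

### 4.1 Transferring the zonal harmonics

Let $c'$ agree with $c$ through order $C(k+\lambda(L))$, where $C$ is a sufficiently large absolute constant. The squared norm of each channel is a quadratic invariant. Hence $c$ and $c'$ vanish on the same channels, and we delete these from $\mathcal V$. If no channel of positive spin remains, the linear invariants give $c'=c$. Otherwise, let $\ell$ be the largest rem&#8203;aining spin.

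Take the axis of Proposition 7 and put $d=d_0+4k$. We choose $C$ large enough that

$$C(k+\lambda(L))\ge2d\,\beta(2s_0+2).$$

By Lemma 1 we may rotate $c'$ so that

$$f(c)=f(c')\quad\text{for all scalar }f\text{ of degree}\le2d\text{ and spin}\le2s_0+2. \tag{S3}$$

For $0\le j\le k\ell$, Proposition 7 provides a polynomial map $F_j$, of degree at most $d$ and spin at most $s_0$, with

$$F_j(c)=e_{j,0}=(xy)^j.$$

We take $F_0$ to be the constant $1$.

For $j<k\ell$, the map $F_{j+1}-xyF_j$ has spin at most $s_0+1$ and vanishes at $c$. Applying (S3) to its squared norm shows that it also vanishes at $c'$. By induction,

$$F_j(c')=(xy)^j=F_j(c),\qquad0\le j\le k\ell. \tag{S4}$$

### 4.2 Recovering the phases

Let $f$ be a scalar polynomial of degree at most $k$ that is invariant under rotations about the axis. Its spin is at most $k\ell$. By (S1),

$$f(b)=\sum_{j\le k\ell}\langle e_{j,0},A_j(b)\rangle$$

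for covariants $A_j$ of degree at most $k$. The polynomial

$$\tilde f(b)=\sum_{j\le k\ell}\langle F_j(b),A_j(b)\rangle$$

has degree at most $d+k\le2d$ and spin at most $s_0$. Equations (S3) and (S4) give

$$f(c)=\tilde f(c)=\tilde f(c')=f(c').$$

Apply this first to the quadratic polynomials $c_{nlm}\overline{c_{n'l'm}}$. For each $m$, the vectors $(c_{nlm})_{n,l}$ and $(c'_{nlm})_{n,l}$ have the same Hermitian outer product. They therefore both vanish if $m\notin S$, and they differ by a phase $z_m$ if $m\in S$. This is (2).

Next, let $m_1+\dots+m_q=0$ with $m_i\in S$ and $q\le k$. For each $i$, choose a channel in which $c_{n_il_im_i}\ne0$. The monomial $\prod_ic_{n_il_im_i}$ is invariant about the axis and nonzero at $c$. Its equality at $c$ and $c'$ gives (3). This proves the theorem for $SO(3)$.

### 4.3 Reflections

Suppose that the $O(3)$ invariants of $c$ and $c'$ agree through degree $2\nu$. Every $SO(3)$ invariant is the sum of a part that is even under inversion and a part that is odd.

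The even invariants of degree at most $\nu$ agree, and so do all products of two odd ones of degree at most $\nu$. Hence the odd invariants agree up to one common sign. After inverting $c'$ if necessary, all $SO(3)$ invariants agree through degree $\nu$. Doubling $C$ proves the theorem for $O(3)$. ∎

## 5 Dimensionality of the degenerate set

We now prove Theorem 2. Put $k=\lfloor\nu/(2C)\rfloor$. By choosing $C_1$ large, we may assume that $L$ and $\nu$ exceed any required absolute constant, that $k\ge\nu/(4C)$, and that $C(k+\lambda(L))\le\nu$.

### 5.1 Occupied quantum numbers

Let $c$ be degenerate at order $\nu$. By Theorem 1, it has a twist of order $k$ that is not a rotation. Let $p$ be the number of positive occupied values about the corresponding axis.

We have $p\ge1$, because (3) forces $z_0=1$. Lemma 5(b) then gives $p<12L/k$. Therefore

$$|S|\le2p+1=O(L/\nu),$$

which is part (a).

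There are finitely many possible sets $S$. For each of them, the coefficients contribute at most $n_{\max}(L+1)|S|$ real parameters, and the axis contributes two. This gives the upper bound in part (b).

### 5.2 A large degenerate family

Put $w=\lfloor(L-1)/\nu\rfloor$, so that $2\le w<L/2$. Consider the linear space of densities whose occupied values about a fixed axis lie in

$$\{-w,\dots,w\}\cup\{-L,L\}.$$

Its dimension is at least $n_{\max}(L-w+1)(2w+1)\ge n_{\max}L^2/(2\nu)$.

Since $\nu w<L$, a zero sum of at most $\nu$ of these values contains $L$ and $-L$ equally often. Setting $z_{\pm L}=-1$ and all other phases to $1$ therefore gives a twist of order $\nu$.

The $l=1$ and $l=2$ channels are unrestricted in this space, and the twist leaves them unchanged. A generic dipole and quadrupole have trivial joint stabilizer in $O(3)$. For a generic density in the space, only the identity could thus map the density to its twist. Since the twist changes the coefficients with $m=\pm L$, the density is degenerate. This completes part (b).

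### 5.3 The number of hidden parameters

Let $\Gamma$ be the abelian group with generators $[m]$, for $m\in S$, and with a relation $\sum_i[m_i]=0$ for each zero sum of length at most $k$. The twists of order $k$ form its character group, whose dimension is the rank $n$ of $\Gamma$. By Theorem 1, the upper bound in part (c) follows from a bound on $n$.

Choose $n$ positive elements of $S$ whose generators are independent, and put $h=\lfloor k/2\rfloor$. Keep $n'=\min(n,\lfloor\sqrt h\rfloor)$ of these elements. Distinct multisets of at most $h$ of them have distinct sums, all lying in $[0,hL]$. Hence

$$h^{n'/2}\le\binom{h+n'}{n'}\le hL+1\le L^2,$$

so $n'\le4\log L/\log h$. If $\nu\ge\log^2L$ and $L$ is large, this bound is smaller than $\lfloor\sqrt h\rfloor$. Therefore $n=n'=O(\log L/\log\nu)$.

For the lower bound, put $r=\lfloor\log L/\log\nu\rfloor$. Take a density with just two nonzero channels. One is a dipole along the axis. The other has $l=L$ and occupied values $\pm1,\pm\nu,\dots,\pm\nu^r$.

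In a nontrivial integer relation among $1,\nu,\dots,\nu^r$, the first nonzero coefficient is divisible by $\nu$, and at least one other coefficient is nonzero. The relation thus has more than $\nu$ terms. The $r+1$ phases $z_{\nu^i}$ can consequently be chosen freely in a twist of order $\nu$.

An isometry relating two of these twists must fix the dipole, so it lies in a one-dimensional group. The family therefore has dimension at least $r$ modulo $G$. This completes the proof of Theorem 2. ∎

## 6 Point atoms

We now prove Corollary 3. We may assume $1\le q\le N$. Take the axis supplied by Theorem 1 for the coefficients of the environment, and use polar angles $(\vartheta,\phi)$ about it.

Suppose that $m\in\{1,\dots,N\}$ is unoccupied. For $m\le l\le2N$, the associated Legendre functions $P_l^m(\cos\vartheta)$ span the products of $\sin^m\vartheta$ with polynomials in $\cos\vartheta$ of degree at most $2N-m$. Hence

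$$\sum_jw_j\,R_n(r_j)\,\sin^m\!\vartheta_j\;P(\cos\vartheta_j)\,e^{-im\phi_j}=0$$

for every $n$ and every polynomial $P$ of degree at most $N$. The radial functions separate the radii, and the polynomials separate the polar angles. Each ring therefore satisfies

$$\sum_{j\in\text{ring}}w_j\,e^{-im\phi_j}=0. \tag{S5}$$

By assumption, some ring has at most $q$ atoms. Its azimuths are distinct and its weights are nonzero. By the Vandermonde determinant, (S5) cannot hold on this ring for $q$ consecutive values of $m$. The number of positive occupied values thus satisfies

$$p\ge\lfloor N/q\rfloor\ge N/(2q).$$

Lemma 5(b) shows that every twist of order $k=48q\ge12L/p$ is a rotation. By Theorem 1, any competing environment that agrees through order $C(48q+\lambda(2N))$ has the same coefficients (1), after applying an element of $G$.

The difference of the two atomic densities is then a signed measure on at most $2N$ points, all of whose coefficients vanish. The assumption on the radial basis separates this measure into shells. On each shell, polynomials of degree at most $2N-1$ interpolate arbitrary values at the points present. On the sphere these polynomials are combinations of harmonics with $l\le L$. The difference therefore vanishes, and the two environments coincide. ∎
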